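# Learning to Crawl: A Short Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A web crawler must divide a limited bandwidth among pages whose change rates it does not know, and each download reveals only whether the page has changed. Upadhyay et al. (2020) proved that an explore-then-commit algorithm has $O(\sqrt T)$ regret in this setting. The hard part of their proof is to show that a policy optimised for estimated rates loses utility only quadratically in the estimation error. We obtain this from one first-order optimality condition and the inequality of arithmetic and geometric means, without comparing the estimated and the true optimal policies. We also observe that the initial states of the cache favour the learner, so no burn-in approximation is needed. The result is a short, self-contained proof of their theorem for the same algorithm and the exact finite-horizon regret, with an estimation term four times smaller.

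## 1 Introduction

A search engine answers requests from stored copies of webpages, and these copies go out of date as the pages change. Cho and Garcia-Molina (2003a) posed the scheduling of refreshes as an optimisation problem, and Azar et al. (2018) gave an efficient algorithm for the best Poisson refresh rates when the change rates are known. Upadhyay et al. (2020) considered a crawler which has to learn these rates. Their main theorem says that it suffices to poll all pages at regular intervals for a while, estimate the rates, and then act as if the estimates were correct: the regret up to time $T$ is $O(\sqrt T)$.

Later work has gone in other directions. Kolobov, Bubeck, and Zimmert (2020) obtain $O(T^{2/3})$ regret for general staleness costs, Avrachenkov, Patil, and Thoppe (2020) study incremental estimators of the change rates, and Busa-Fekete et al. (2025) add noisy change signals to the model. We know of no proof of the theorem other than the original one.

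That proof rests on a sensitivity lemma. The loss of the learned policy is bounded from below by a weighted squared distance to the true optimiser, and from above by factoring a four-term difference of utilities. The two bounds are joined by the Cauchy–Schwarz inequality, the result is solved for the loss, and a case distinction finishes the argument. General bounds for estimate-then-optimise methods, such as that of Tan and Frazier (2022), likewise rely on strong convexity.

In this paper, we avoid the true optimiser altogether. We subtract the optimality condition of the *learned* policy from its loss, after which the term of each page is bounded by $1/u+k^2u\ge 2k$. Decoupling an allocation problem in this way is in the spirit of Lagrangian duality (Everett 1963), and the insensitivity of square-root allocation rules to small errors is classical in survey sampling (Cochran 1977). Our contribution is the resulting short proof. The model, the algorithm and the concentration argument are those of Upadhyay et al. Beyond elementary properties of Poisson processes, the only result we quote is Hoeffding's inequality.

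Section 2 fixes the model, and Section 3 compares the exact utility with its stationary value. Section 4 treats the estimation error and its cost. We prove the regret bound in Section 5 and conclude in Section 6. The three lemmas are proved in the appendices.

## 2 Problem Formulation

There are $m$ webpages. Page $i$ changes according to a Poisson process of unknown rate $\xi_i\in[\xi_{\min},\xi_{\max}]$ and is requested according to a Poisson process of known rate $\zeta_i$. These processes are independent, and the bounds $0<\xi_{\min}\le\xi_{\max}$ are known.

The cache starts empty at time $0$. A page is *fresh* if it has been refreshed at least once and has not changed since its latest refresh. Each refresh after the first returns one bit, which says whether the page has changed since the preceding one. A policy $\pi$ chooses refresh times using these bits and its own randomness. Its utility is

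$$
U([t_1,t_2],\pi;\boldsymbol\xi)=\frac1m\,\#\{\text{requests in }[t_1,t_2]\text{ which find their page fresh}\}.
$$

For a bandwidth $R>0$, let

$$
\Delta_R=\Big\{\boldsymbol\rho\in[0,\infty)^m:\ \sum_{i=1}^m\rho_i=R\Big\}.
$$

We identify $\boldsymbol\rho\in\Delta_R$ with the policy which refreshes each page $i$ according to an independent Poisson process of rate $\rho_i$.

The theorem of Upadhyay et al. bounds the expected regret with high probability over the bits $\mathbf o$ seen during exploration. Making the conditioning explicit, the quantity to be bounded is

$$
\mathrm{Reg}(T,\pi;\boldsymbol\xi)=\max_{\boldsymbol\rho\in\Delta_R}\mathbb E\big[U([0,T],\boldsymbol\rho;\boldsymbol\xi)\big]-\mathbb E\big[U([0,T],\pi;\boldsymbol\xi)\mid\mathbf o\big].
$$

## 3 Utility of Poisson Policies

In the long run, a policy $\boldsymbol\rho\in\Delta_R$ earns utility at rate $F(\boldsymbol\rho;\boldsymbol\xi)/m$, where

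$$
F(\boldsymbol\rho;\boldsymbol\xi)=\sum_{i=1}^m\frac{\zeta_i\rho_i}{\rho_i+\xi_i}
$$

is the objective of Azar et al. (2018). The original analysis uses this rate as an approximation, justified by a burn-in period. We need only the sign of the approximation error.

**Lemma 1.** *Suppose that the crawler follows $\boldsymbol\rho\in\Delta_R$ from time $t_0$ to time $T$. Condition on the history up to $t_0$, on which $\boldsymbol\rho$ may depend. The expected utility on $[t_0,T]$ is at most $\frac{T-t_0}{m}F(\boldsymbol\rho;\boldsymbol\xi)$ if the cache is empty at $t_0$, and at least this amount if every page is refreshed at $t_0$.*

The first case will apply to the comparator, and the second to the learner at the moment it commits.

## 4 Parameter Estimation and Sensitivity Analysis

Let $w=m/R$, and let $\tau=Nw$ for a positive integer $N$. The *uniform-interval* policy refreshes every page at times $0,w,\dots,Nw$. Let $\widehat p_i$ be the fraction of the $N$ intervals in which page $i$ did not change. The moment matching estimator solves $e^{-w\xi}=\widehat p_i$ and clips the solution:

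$$
\widehat\xi_i=\max\Big\{\xi_{\min},\ \min\Big\{\xi_{\max},\ -\frac1w\log\widehat p_i\Big\}\Big\},\tag{1}
$$

with $-\log 0=\infty$. Apart from the clipping, it goes back to Cho and Garcia-Molina (2003b). The next statement is Lemma 5 of Upadhyay et al., and Appendix B gives their argument specialised to equal intervals.

**Lemma 2.** *For any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
(\widehat\xi_i-\xi_i)^2\le\frac{e^{2w\xi_{\max}}\log(2m/\delta)}{2w\tau}\qquad\text{for all }i.
$$

The main step is to convert this error into lost utility.

**Lemma 3.** *Let $\boldsymbol\xi,\widehat{\boldsymbol\xi}\in[\xi_{\min},\infty)^m$, and let $\widehat{\boldsymbol\rho}$ maximise $F(\,\cdot\,;\widehat{\boldsymbol\xi})$ over $\Delta_R$. Then, for every $\boldsymbol\rho\in\Delta_R$,*

$$
F(\boldsymbol\rho;\boldsymbol\xi)-F(\widehat{\boldsymbol\rho};\boldsymbol\xi)\le\frac1{4\xi_{\min}^2}\sum_{i=1}^m\zeta_i(\widehat\xi_i-\xi_i)^2 .
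$$

The idea of the proof, given in Appendix C, is as follows. The crawler misjudges the marginal value of bandwidth for page $i$ by some factor $k_i^2$, which lies between $\xi_i/\widehat\xi_i$ and $\widehat\xi_i/\xi_i$. This misjudgement costs at most $\zeta_i(1-k_i)^2$. Pages which receive no bandwidth need no separate treatment.

## 5 Explore-Then-Commit Algorithm

The algorithm $\pi^{\mathrm{EC}}$ runs the uniform-interval policy until time $\tau$ and computes $\widehat{\boldsymbol\xi}$ by (1). It then follows $\widehat{\boldsymbol\rho}\in\arg\max_{\boldsymbol\rho\in\Delta_R}F(\boldsymbol\rho;\widehat{\boldsymbol\xi})$ until time $T$. The following is Theorem 1 of Upadhyay et al., with $8$ in the denominator where they have $2$.

**Theorem 1.** *Let $\delta\in(0,1)$, and let $\tau\le T$ be a positive integer multiple of $m/R$. With probability at least $1-\delta$,*

$$
\mathrm{Reg}(T,\pi^{\mathrm{EC}};\boldsymbol\xi)\le\left(\frac\tau m+\frac{T-\tau}{\tau}\cdot\frac{e^{2\xi_{\max}m/R}\,R\log(2m/\delta)}{8m^2\xi_{\min}^2}\right)\sum_{i=1}^m\zeta_i .
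$$

*Moreover, there is an exploration horizon $\tau^\star=O(\sqrt T)$, depending only on known quantities, for which the regret is $O(\sqrt T)$ with probability at least $1-\delta$.*

*Proof.* Put

$$
A=\frac1m\sum_{i=1}^m\zeta_i,\qquad C=\frac{e^{2w\xi_{\max}}\log(2m/\delta)}{8w\,\xi_{\min}^2}.
$$

Let $\boldsymbol\rho$ attain the maximum in the definition of the regret. This policy starts from an empty cache. The algorithm earns non-negative utility before time $\tau$ and refreshes every page at time $\tau$. Lemma 1, followed by $F\le mA$ and Lemma 3, therefore gives

$$
\begin{aligned}
\mathrm{Reg}(T,\pi^{\mathrm{EC}};\boldsymbol\xi)
&\le\frac Tm F(\boldsymbol\rho;\boldsymbol\xi)-\frac{T-\tau}mF(\widehat{\boldsymbol\rho};\boldsymbol\xi)\\
&=\frac\tau mF(\boldsymbol\rho;\boldsymbol\xi)+\frac{T-\tau}m\big(F(\boldsymbol\rho;\boldsymbol\xi)-F(\widehat{\boldsymbol\rho};\boldsymbol\xi)\big)\\
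&\le A\tau+\frac{T-\tau}{4m\xi_{\min}^2}\sum_{i=1}^m\zeta_i(\widehat\xi_i-\xi_i)^2 .
\end{aligned}\tag{2}
$$

On the event of Lemma 2, this is at most $A\big(\tau+C(T-\tau)/\tau\big)$, which is the stated bound because $w=m/R$.

For the second claim, take $\tau^\star=w\lceil\sqrt{CT}/w\rceil$. If $\tau^\star\le T$, the bound just proved is at most $A(2\sqrt{CT}+w)$. Otherwise the algorithm explores throughout, and its regret is at most $AT\le A\tau^\star\le A(\sqrt{CT}+w)$. $\square$

Inequality (2) holds for every outcome of the exploration, so it can also be averaged. Using (3) below and $\operatorname{Var}(\widehat p_i)\le 1/(4N)$ shows that the unconditional expected regret obeys the bound of Theorem 1 with $\log(2m/\delta)$ replaced by $1/2$.

## 6 Conclusion

We have derived the regret bound for explore-then-commit crawling from the optimality condition of the policy which the crawler actually follows. The argument needs neither a bound on the distance between optimal policies nor a rate of convergence to stationarity. It concerns this algorithm only, and does not address the question of Upadhyay et al. whether crawlers with several phases can do better.

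## References

Avrachenkov, K.; Patil, K.; and Thoppe, G. 2020. Online algorithms for estimating change rates of web pages. arXiv:2009.08142.

Azar, Y.; Horvitz, E.; Lubetzky, E.; Peres, Y.; and Shahaf, D. 2018. Tractable near-optimal policies for crawling. *Proceedings of the National Academy of Sciences* 115(32):8099–8103.

Busa-Fekete, R.; Zimmert, J.; György, A.; Qiu, L.; Sung, T.-W.; Shen, H.; Choi, H.; Subramaniam, S.; and Xiao, L. 2025. A scalable crawling algorithm utilizing noisy change-indicating signals. arXiv:2502.02430.

Cho, J., and Garcia-Molina, H. 2003a. Effective page refresh policies for web crawlers. *ACM Transactions on Database Systems* 28(4):390–426.

Cho, J., and Garcia-Molina, H. 2003b. Estimating frequency of change. *ACM Transactions on Internet Technology* 3(3):256–290.

Cochran, W. G. 1977. *Sampling Techniques*. Wiley, third edition.

Everett, H. 1963. Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research* 11(3):399–417.

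Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(301):13–30.

Kolobov, A.; Bubeck, S.; and Zimmert, J. 2020. Online learning for active cache synchronization. In *ICML*. arXiv:2002.12014.

Tan, S., and Frazier, P. I. 2022. Regret bounds and experimental design for estimate-then-optimize. arXiv:2210.15576.

Upadhyay, U.; Busa-Fekete, R.; Kotłowski, W.; Pál, D.; and Szörényi, B. 2020. Learning to crawl. In *AAAI*. arXiv:1905.12781.

## Appendix A: Proof of Lemma 1

Fix a page $i$ and a time $t>t_0$. If the page neither changes nor is refreshed in $(t_0,t)$, it keeps its starting state. Otherwise it is fresh exactly when the last of these events is a refresh, which has conditional probability $\rho_i/(\rho_i+\xi_i)$. (This dichotomy also opens the burn-in argument which Upadhyay et al. adapt from Azar et al.)

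Hence the probability that the page is fresh at time $t$ is at most $\rho_i/(\rho_i+\xi_i)$ if the cache starts empty, and at least this value if the page starts fresh. The requests are independent of the changes and refreshes, so the expected utility equals

$$
\frac1m\sum_{i=1}^m\zeta_i\int_{t_0}^T\mathbf P(\text{page }i\text{ is fresh at }t)\,dt,
$$

and both claims follow. $\square$

## Appendix B: Proof of Lemma 2

Let $p_i=e^{-w\xi_i}$. By (1), $e^{-w\widehat\xi_i}$ is the point nearest to $\widehat p_i$ in the interval $[e^{-w\xi_{\max}},e^{-w\xi_{\min}}]$, which contains $p_i$. Together with the mean value theorem, this gives

$$
|\widehat p_i-p_i|\ \ge\ \big|e^{-w\widehat\xi_i}-e^{-w\xi_i}\big|\ \ge\ w\,e^{-w\xi_{\max}}\,|\widehat\xi_i-\xi_i|.\tag{3}
$$

Since $\widehat p_i$ is the average of $N$ independent Bernoulli variables of mean $p_i$, the inequality of Hoeffding (1963) states that $\mathbf P(|\widehat p_i-p_i|>\varepsilon)\le2e^{-2N\varepsilon^2}$ for every $\varepsilon>0$. By a union bound, with probability at least $1-\delta$ we have $(\widehat p_i-p_i)^2\le\log(2m/\delta)/(2N)$ for all $i$. Now apply (3) and $Nw=\tau$. $\square$

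## Appendix C: Proof of Lemma 3

Define the positive numbers

$$
a_i=\frac{\xi_i}{\widehat\rho_i+\xi_i}\le1,\qquad
u_i=\frac{\rho_i+\xi_i}{\widehat\rho_i+\xi_i},\qquad
k_i=\sqrt{\frac{\widehat\xi_i}{\xi_i}}\cdot\frac{\widehat\rho_i+\xi_i}{\widehat\rho_i+\widehat\xi_i}.
$$

As $\widehat{\boldsymbol\rho}$ maximises $F(\,\cdot\,;\widehat{\boldsymbol\xi})$ on the convex set $\Delta_R$, the derivative of this function at $\widehat{\boldsymbol\rho}$ in the direction $\boldsymbol\rho-\widehat{\boldsymbol\rho}$ is non-positive:

$$
0\ \ge\ \sum_i\frac{\zeta_i\widehat\xi_i\,(\rho_i-\widehat\rho_i)}{(\widehat\rho_i+\widehat\xi_i)^2}\ =\ \sum_i\zeta_ia_i\,k_i^2(u_i-1).
$$

Subtracting this sum from the loss, and then using $1/u_i+k_i^2u_i\ge2k_i$ and $a_i\le1$, we get

$$
\begin{aligned}
F(\boldsymbol\rho;\boldsymbol\xi)-F(\widehat{\boldsymbol\rho};\boldsymbol\xi)
&=\sum_i\zeta_ia_i\Big(1-\frac1{u_i}\Big)\\
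&\le\sum_i\zeta_ia_i\Big(1+k_i^2-\frac1{u_i}-k_i^2u_i\Big)
\ \le\ \sum_i\zeta_i(1-k_i)^2 .
\end{aligned}
$$

Finally, $(\widehat\rho_i+\xi_i)/(\widehat\rho_i+\widehat\xi_i)$ lies between $1$ and $\xi_i/\widehat\xi_i$. Thus $1/\sqrt{\gamma_i}\le k_i\le\sqrt{\gamma_i}$, where $\gamma_i=\max\{\widehat\xi_i/\xi_i,\ \xi_i/\widehat\xi_i\}$, and so

$$
|1-k_i|\ \le\ \sqrt{\gamma_i}-1\ \le\ \frac{\gamma_i-1}2\ \le\ \frac{|\widehat\xi_i-\xi_i|}{2\xi_{\min}}.\qquad\square
$$
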